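# Size-Independent Delay Margins for Wireless Autonomous Vehicular Platoon Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The followers in a wireless platoon act on information whose age changes with time and from link to link. For the optimal velocity controller, Zeng, Semiari, Saad, and Bennis derived a delay threshold for plant stability that tends to zero as the platoon grows. This paper studies a stronger requirement for identical vehicles in the linear regime. The errors must converge, and their peaks must be bounded uniformly in the platoon size, under all measurable delays below a given level. The supremum of such levels is found exactly on an explicit region of control gains, where it equals the string stability threshold for constant delays. For all other positive gains at which that threshold is positive, the margin lies between half of the threshold and the threshold itself. For the benchmark controller of Zeng et al., whose threshold is 13.9 ms with six followers, the size-independent margin lies between 490 ms and 500 ms.

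## I. Introduction

Vehicle-to-vehicle (V2V) communication lets autonomous vehicles travel in closely spaced platoons. Because of fading, queuing, and packet loss, the data available to each controller is outdated by an amount that varies irregularly. The network designer therefore needs a deadline below which the platoon is stable. A pessimistic deadline wastes spectrum.

Zeng, Semiari, Saad, and Bennis [1] base a joint communication and control design on the deadline $\min(\tau_1,\tau_2)$. Their main stability result [1, Theorem 1] gives plant stability for time-varying delays up to $\tau_1$, which is $O(1/M)$ for $M$ followers. Their string stability threshold $\tau_2$ does not depend on $M$. However, it comes from a transfer function, and so it treats the delay as constant.

Related work falls into two groups. The first concerns a single delayed loop. For example, [2, Corollary 3] proves exponential stability of $\ddot x+C\dot x+Ax(t-\tau(t))=0$ when $A,C>0$, $C^2\ge4A$, and $A\sup\tau<C$. Such results do not control the growth of errors along a platoon.

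The second group concerns this growth, that is, string stability [3]. Constant delays are treated in the frequency domain in [4], [5]. Sufficient $L_2$ conditions for event-triggered links are given in [6], [7], and moment conditions for random delays in [8]. Peak errors are bounded in [9] for summable initial errors and leader maneuvers of finite energy. They are bounded in [10] through nonnegative impulse responses, and in [11] through a special spacing policy. The interest of a bounded-input, bounded-output version of string stability is noted in [12]. We know of no earlier exact margin of this type for the controller of [1] under arbitrarily varying delays.

The main contribution of this paper is such a margin, denoted $\tau^\star$, for the linear error model of [1] with identical vehicles. Let $a,b>0$ be the control gains and $\kappa$ the slope of the velocity policy.

- We prove that $\tau^\star=\tau_2$ whenever $\tau_2>0$ and $b\le\kappa+\frac{ab}{2(a+b)}$. Below this level, the peak errors are at most a fixed multiple of the largest initial or leader error. Above it, they can grow exponentially along the platoon.
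- For all gains with $\tau_2>0$, we prove that $\tau_2/2\le\tau^\star\le\tau_2$. We do not settle whether $\tau^\star=\tau_2$ always holds.
- We show that the supremum of $\tau^\star$ over all gains is $1/\kappa$, and we find gains within 5% of the optimum in the design range of [1].

Several tools are borrowed. We use the input-output treatment of delays [13] with the two-term approximation of [14], [15]. To pass from energy bounds to peak bounds, we adapt the compactness method of Avellaneda and Lin [16] and the energy argument of H-convergence [17], and apply the Nash–Moser theorem [18]. For constant-coefficient difference schemes, the analogous passage is due to Thomée [19]. Our second stability test uses a coupling argument of classical type [20].

Section II gives the model and Section III the stability results. Sections IV and V cover controller design and numerical examples, and Section VI concludes.

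## II. System Model

### A. Control Model

A leader with index $0$ is followed by $M$ identical vehicles. Follower $i$ has velocity $v_i$ and headway $d_{i-1,i}$, and applies the law of [1]:
$$
\dot v_i(t)=a\big[V(d_{i-1,i}(\sigma_i(t)))-v_i(t)\big]+b\big[v_{i-1}(\sigma_i(t))-v_i(t)\big]. \tag{1}
$$
Here $a,b>0$ and $\sigma_i(t)=t-\tau_{i-1,i}(t)$. The delays $\tau_{i-1,i}$ are arbitrary measurable functions with values in $[0,h]$. This covers sampling, packet loss, and reordering, provided that the data in use is never older than $h$.

The continuous function $V$ equals $0$ below $d_{\rm dense}$, equals $v_{\max}$ above $d_{\rm sparse}$, and is affine with slope $\kappa>0$ in between. The target spacing $\hat L$ lies strictly between these two distances, and the target velocity is $\hat v=V(\hat L)$.

In the affine range, the errors $\delta_i=d_{i-1,i}-\hat L$ and $z_i=v_i-\hat v$ satisfy
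$$
\dot\delta_i=z_{i-1}-z_i,\qquad \dot z_i(t)=A\delta_i(\sigma_i(t))+Bz_{i-1}(\sigma_i(t))-Cz_i(t), \tag{2}
$$
where $A=a\kappa$, $B=b$, and $C=a+b$. The initial data are continuous on $[-h,0]$, and the leader error $z_0$ is continuous and bounded. Their size is
$$
N_0=\max\Big\{\sup_{t\ge-h}|z_0(t)|,\ \max_{1\le i\le M}\ \max_{-h\le t\le0}\big(|\delta_i(t)|+|z_i(t)|\big)\Big\}.
$$

### B. Stability Requirements

We say that the platoon *tolerates* $h>0$ if there are $K,\beta,\mu>0$, depending only on $a,b,\kappa,h$, such that all solutions of (2) satisfy
$$
|\delta_i(t)|+|z_i(t)|\le N_0\,e^{\beta i-\mu t}\quad\text{if } z_0\equiv0, \tag{3}
$$
$$
|\delta_i(t)|+|z_i(t)|\le KN_0\quad\text{for every } z_0. \tag{4}
$$
These bounds must hold for every $M$, all delays in $[0,h]$, all $1\le i\le M$, and all $t\ge0$.

Bound (3) is plant stability with a settling time at most linear in $M$. Bound (4) is string stability in the peak norm, with all vehicles perturbed at once. The *margin* $\tau^\star$ is the supremum of the tolerated values of $h$, and is zero if there are none.

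## III. Stability Analysis of the Control System

The string stability threshold of [1] is
$$
\tau_2=\frac{C^2-B^2-2A}{2AC}=\frac{a+2b-2\kappa}{2\kappa(a+b)}.
$$
Our main result relates it to the margin under time-varying delays.

**Theorem 1.** *Consider (2) with $a,b,\kappa>0$. If $a+2b\le2\kappa$, then $\tau^\star=0$. If $a+2b>2\kappa$, then*
$$
\tau_2/2\le\tau^\star\le\tau_2,
$$
*and $\tau^\star=\tau_2$ whenever, in addition,*
$$
b\le\kappa+\frac{ab}{2(a+b)}. \tag{5}
$$

*Proof:* See Appendix E, which combines the four results below. ∎

### A. Plant Stability

We begin with one link. The following lemma is an input-to-state form of the condition in [2].

**Lemma 1.** *If $Ah<C$, there are $\mu>0$ and $K_0\ge1$, depending only on $a,b,\kappa,h$, such that*
$$
e^{\mu t}\big(|\delta_i(t)|+|z_i(t)|\big)\le K_0\Big(N_0+\sup_{0\le t'\le t}e^{\mu t'}|z_{i-1}(t')|\Big).
$$

*Proof:* See Appendix A. ∎

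By induction, (3) holds with $e^\beta=2K_0$. Likewise, for any $z_0$, the errors of vehicle $i$ are at most $(2K_0)^iN_0$.

The lemma covers the whole delay range of [1, Theorem 1]. In that theorem, $\tau_1=\lambda_{\min}(\boldsymbol M_3)/\lambda_{\max}(\boldsymbol M_4)$. The numerator is $C-\sqrt{C^2-4A}$, and the symmetric matrix $\boldsymbol M_4$ has a diagonal entry of at least $A^2+2M$. Hence $\tau_1\le C/(A^2+2M)<C/A$.

The main difficulty is to remove the factor $(2K_0)^i$.

### B. String Stability

The factor cannot be removed beyond $\tau_2$, by the usual low-frequency argument (cf. [4]).

**Proposition 1.** *If $h>\max(\tau_2,0)$, there is a constant delay in $[0,h]$ for which a unit initial spacing error at vehicle 1 makes $\sup_t|z_i(t)|$ grow exponentially with $i$.*

*Proof:* See Appendix B. ∎

For the first sufficient condition, set
$$
m=ACh,\qquad \ell=mB^2+(A+B^2)^2,\qquad \varrho(\theta)=\sqrt{m^2+4\ell\theta^2},
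$$
and define, by continuity at $\theta=0$,
$$
H_h(\theta)=C^2+\Big(\frac4{h^2}-B^2\Big)\theta^2-(B^2+2A)\cos^2\theta-m\Big|\frac{\sin2\theta}{2\theta}\Big|-\varrho(\theta). \tag{6}
$$

**Theorem 2.** *If $h'>0$ and $H_{h'}(\theta)\ge0$ for all real $\theta$, then the platoon tolerates every $h\in(0,h')$.*

*Proof:* See Appendix C. ∎

Since $H_h(0)=2AC(\tau_2-h)$, this test loses nothing at low frequency. It does not require any impulse response to be nonnegative. It becomes conservative for large $b$, where the next test is more accurate.

**Theorem 3.** *The platoon tolerates $h>0$ if some $\lambda>0$ satisfies*
$$
B\lambda\le A\qquad\text{and}\qquad Ae^{\lambda h}\le\lambda(C-\lambda). \tag{7}
$$

*Proof:* See Appendix D. ∎

A peak bound also gives a guarantee for the saturated controller.

**Corollary 1.** *Suppose that $h$ is tolerated with a constant $K\ge1$ and that $KN_0<\min(\hat L-d_{\rm dense},\,d_{\rm sparse}-\hat L)$. Then, for every $M$, the nonlinear platoon (1) satisfies (3) and (4), and every headway stays above $d_{\rm dense}$.*

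*Proof:* By (4), the solution of (2) never leaves the affine range of $V$. It is therefore the unique solution of (1). ∎

## IV. Optimized Controller Design

The gains in [1] are chosen to maximize $\min(\tau_1,\tau_2)$. With $\tau^\star$ as the objective, the unconstrained optimal value is explicit.

**Corollary 2.** *If $b>\kappa$, then*
$$
\tau^\star\ \ge\ \frac b{a\kappa}\ln\Big(1+\frac{a(b-\kappa)}{b^2}\Big)\ \ge\ \frac{2b(b-\kappa)}{\kappa\,(2b^2+a(b-\kappa))}. \tag{8}
$$
*Moreover, $\sup_{a,b>0}\tau^\star=1/\kappa$, and the supremum is not attained.*

*Proof:* Take $\lambda=A/B$ in Theorem 3 and use $\ln(1+y)\ge2y/(2+y)$ for $y\ge0$. For fixed $a$, the right side of (8) tends to $1/\kappa$ as $b\to\infty$. Proposition 1 gives $\tau^\star\le\max(\tau_2,0)<1/\kappa$. ∎

## V. Numerical Results and Analysis

We take $\kappa=1\ \mathrm{s}^{-1}$, as in [1]. Every entry of Table I is a proved bound.

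**Table I. The margin $\tau^\star$, in seconds.**

| $(a,b)$ | Lower bound | Upper bound | Source of lower bound |
|---|---|---|---|
| $(2,1)$ | $1/3$ | $1/3$ | Theorem 1 |
| $(4,2)$ | $1/2$ | $1/2$ | Theorem 2 |
| $(2,2)$ | $0.49$ | $1/2$ | Theorem 2 |
| $(3,3)$ | $0.510$ | $7/12$ | Corollary 2 |
| $(2,4)$ | $0.636$ | $2/3$ | Corollary 2 |

The two uses of Theorem 2 can be checked by hand. With $y=\theta^2$,
$$
\sin^2\theta\ge(y-y^2/3)_+,\qquad 1-\Big|\frac{\sin2\theta}{2\theta}\Big|\ge\frac23(y-y^2/3)_+ .
$$
These follow from Taylor bounds, together with $\frac{\sin2\theta}{2\theta}\ge-\frac1\pi$ and $y-y^2/3\le\frac34$.

Put $n=C^2-B^2-2A-m$ and $\gamma=4/h^2-B^2$, and let $0\le\nu\le B^2+2A+2m/3$. Then $H_h+\varrho\ge n+\gamma y+\nu(y-y^2/3)_+$. If $n,\gamma\ge0$, squaring shows that $H_h\ge0$ provided that
$$
(n^2-m^2)+\big(2n(\gamma+\nu)-4\ell\big)y+\big(\gamma^2-\tfrac23n\nu\big)y^2\ge0\quad\text{for all }y\ge0.
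$$
For $(a,b,h,\nu)=(4,2,0.5,12)$, this polynomial is $128y+48y^2$. For $(2,2,0.49,10.6)$, it is at least $1.28-17y+131y^2$, whose discriminant is negative.

At $a=b=2$ and $M=6$, the deadline in [1] is 13.9 ms. Table I enlarges it by a factor of more than 35, for every $M$.

In [1, Corollary 2], the bandwidth needed to keep a fixed SINR threshold is proportional to $M$ divided by the deadline. That bandwidth therefore grows linearly in $M$ under the new deadline, and at least quadratically under $\tau_1$.

The choice of gains changes as well. On the design range $[2,4]^2$ of [1], we have $\tau_2\le2/3$. Thus $(2,4)$ is within 5% of the optimal margin, and it is strictly better than the pair $(2,2)$ selected in [1].

## VI. Conclusions

For identical vehicles in the linear regime, we have replaced the size-dependent delay threshold of [1] by a size-independent one that also bounds the peak errors. The margin is exact under (5) and is known within a factor of two otherwise. Its exact value for general gains remains open, as does the behavior at $h=\tau_2$. Unbounded random delays are not covered.

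## Appendix

Rescaling time and velocity replaces $(a,b,\kappa,h)$ by $(a/\kappa,b/\kappa,1,\kappa h)$ and preserves all hypotheses. We therefore take $\kappa=1$, so that $A=a$.

The positive constants $K$ and $c$ may change from line to line, but depend only on $a,b,h$. An unmarked norm is that of $L^2(\mathbb R)$, and a hat denotes the Fourier transform. Gronwall's inequality, applied to the maximum over $i$, gives
$$
|\delta_i(t)|+|z_i(t)|\le Ke^{Kt}N_0. \tag{9}
$$

### A. Proof of Lemma 1

Drop the index $i$ and put $u=z_{i-1}$. Then
$$
\dot\delta=u-z,\qquad \dot z=A\delta-Cz+\xi+B\,u\circ\sigma,\qquad \xi=A(\delta\circ\sigma-\delta).
$$
The delay-free part is Hurwitz. Its transfer function from $\xi$ to $z$ is $s/(s^2+Cs+A)$, which has modulus at most $1/C$ on the imaginary axis. For small $\mu>0$, its supremum $\gamma_\mu$ on $\operatorname{Re}s=-2\mu$ therefore satisfies $\gamma_\mu Ahe^{2\mu h}<1$.

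Let $\|v\|_*$ be the $L^2(0,t)$ norm of $e^{2\mu t'}v(t')$. Since $\dot\delta=u-z$,
$$
\|\xi\|_*\le Ahe^{2\mu h}\|u-z\|_*+KN_0.
$$
Plancherel's theorem and causality give
$$
\|z\|_*\le\gamma_\mu\|\xi\|_*+K\big(N_0+\|u\|_*+\|u\circ\sigma\|_*\big).
$$
Absorbing the term in $\|z\|_*$, we obtain
$$
\|z\|_*\le Ke^{\mu t}\Big(N_0+\sup_{0\le t'\le t}e^{\mu t'}|u(t')|\Big).
$$
The same bound follows for $\xi$, and then for $\delta$, $\dot\delta$, and $\dot z$. Integrating the derivative of $e^{4\mu t'}(\delta^2+z^2)$ over $[0,t]$ completes the proof. ∎

### B. Proof of Proposition 1

Since $\tau_2<C/A$, we can choose a constant delay $\tau$ with $\max(\tau_2,0)<\tau\le h$ and $A\tau<C$. Let $\delta_1=1$ on $[-h,0]$, and let all other data vanish.

By Lemma 1, (3) holds. Hence $\hat z_1(0)=\int z_1=1$, and $\hat z_i=T^{i-1}\hat z_1$, where
$$
T(s)=\frac{(A+Bs)e^{-s\tau}}{s^2+Cs+Ae^{-s\tau}}.
$$
At $s=\mathrm j\omega$, the squared modulus of the denominator minus that of the numerator is
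$$
\omega^2\Big[\omega^2+C^2-B^2-2A\cos\omega\tau-2AC\frac{\sin\omega\tau}\omega\Big].
$$
The bracket tends to $2AC(\tau_2-\tau)<0$ as $\omega\to0$. So some small $\omega$ has $|T(\mathrm j\omega)|>1$ and $\hat z_1(\omega)\ne0$. Finally, (3) gives
$$
|T(\mathrm j\omega)|^{i-1}|\hat z_1(\omega)|\le\int_0^\infty|z_i|\le\frac{\beta i}\mu\sup_t|z_i(t)|+\frac1\mu. \qquad ∎
$$

### C. Proof of Theorem 2

The inequality $H_{h'}(0)\ge0$ gives $h<\tau_2<C/A$. Thus Lemma 1 applies, and only (4) remains to be proved. Comparing (6) at $h$ and $h'$ gives
$$
H_h(\theta)\ge4\big(h^{-2}-h'^{-2}\big)\theta^2+AC(h'-h)\Big|\frac{\sin2\theta}{2\theta}\Big|\ge c(1+\theta^2). \tag{10}
$$

We first derive a local energy inequality, which bounds the errors on average over a large region. We then show that the average changes by a summable amount as the region shrinks to a single vehicle.

Assume $N_0\le1$. By causality, we may take $z_0$ compactly supported. We also append infinitely many followers with zero initial data and zero delay. By Lemma 1, the errors of each vehicle then decay exponentially.

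For $i\ge2$ and $t\ge h$, define
$$
f_i=\dot\delta_i,\qquad p_i=\dot z_i,\qquad q_i=A\delta_i+Bz_{i-1}-Cz_i,\qquad g_i=Af_i+B\dot z_{i-1},
$$
and let $G_i=(f_i^2+p_i^2+q_i^2+g_i^2)^{1/2}$. Then
$$
\eta_i:=z_i-\delta_i=\frac{Bf_i-q_i}a,\qquad \delta_{i-1}-\delta_i=f_i-\eta_{i-1}+\eta_i\quad(i\ge3), \tag{11}
$$
and
$$
z_{i-1}^2-z_i^2-\frac d{dt}\delta_i^2=f_i(f_i+2\eta_i). \tag{12}
$$

**Step 1: An inequality for one link.** Put $\theta=\omega h/2$ and $Z=B^2\theta^2+\varrho/2$. Let $W(\omega)$ be the multiple of
$$
(C^2+\omega^2)(A^2+B^2\omega^2)/Z
$$
that satisfies $W(0)=1$. It is smooth, even, and comparable to $1+\omega^2$. Hence
$$
\mathcal W(p)=\frac1{2\pi}\int\frac{W(\omega)-1}{\omega^2}\,|\hat p|^2\,d\omega
$$
is a bounded quadratic form on $L^2$.

**Lemma 2.** *Assume (10). Let $\sigma$ be measurable with $t-h\le\sigma(t)\le t$. Let $f,q\in H^1(\mathbb R)$ and $p,p^-,g\in L^2(\mathbb R)$. Set $d(t)=\int_{\sigma(t)}^tg$, $F=f+2(Bf-q)/a$, and*
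$$
\epsilon=\big(\dot q+Cp-g,\ \ q-p-d,\ \ \dot f-p^-+p,\ \ g-Af-Bp^-\big).
$$
*Then*
$$
\int fF+\mathcal W(p^-)-\mathcal W(p)\ge c\int(f^2+p^2+q^2+g^2)-K\|\epsilon\|^2. \tag{13}
$$

*Proof:* We have $\|d\|\le h\|g\|$ and
$$
\dot q+Cq=g+Cd+\epsilon_1+C\epsilon_2,\qquad B\dot f+Af=g-Bp+B\epsilon_3-\epsilon_4.
$$
Solving in turn for $q,p,f,p^-$ expresses them as bounded linear functions of $(g,\epsilon)$, uniformly in $\sigma$. The left side of (13) is thus a bounded quadratic form in $(g,\epsilon)$. By Young's inequality, it suffices to bound it below by $c\|g\|^2$ when $\epsilon=0$.

Let $\epsilon=0$. For $s=\mathrm j\omega\neq0$, define
$$
(\hat w,\hat u,\hat z,\hat\delta)=(\hat g,\hat p^-,\hat p,\hat f)/s,\qquad \hat y=\hat w-\hat d.
$$
The equations $\epsilon=0$ yield
$$
\hat f=\hat u-\hat z,\quad \hat F=\hat u+\hat z-2\hat\delta,\quad (s+C)\hat z=\hat y,\quad (A+Bs)\hat u=s\hat w+A\hat z.
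$$
Since $\operatorname{Re}(\hat f\,\overline{\hat\delta})=0$, the left side of (13) equals $\frac1{2\pi}\int W(|\hat u|^2-|\hat z|^2)$. This is a positive constant times $\int\Phi/Z$, where
$$
\begin{aligned}
\Phi&=(C^2+\omega^2)(A^2+B^2\omega^2)(|\hat u|^2-|\hat z|^2)\\
&=\omega^2(C^2+\omega^2)|\hat w|^2+2A\operatorname{Re}\big[s(s+C)\hat w\overline{\hat y}\big]-B^2\omega^2|\hat y|^2.
\end{aligned}
$$

Let $\zeta(t)=\frac12\int_{t-h}^tg-d(t)$. Then $|\zeta(t)|\le\frac12\int_{t-h}^t|g|$, so
$$
\int|\hat\zeta|^2\le\frac{h^2}4\int|\hat g|^2=\int\theta^2|\hat w|^2. \tag{14}
$$
Also $\hat y=e^{-\mathrm j\theta}\cos\theta\,\hat w+\hat\zeta$. Substituting this into $\Phi$ gives
$$
\Phi=\omega^2P|\hat w|^2+2\operatorname{Re}\big(\Xi\,\hat w\overline{\hat\zeta}\big)-B^2\omega^2|\hat\zeta|^2,
$$
with
$$
P=C^2+\omega^2-(B^2+2A)\cos^2\theta-m\frac{\sin2\theta}{2\theta},\qquad \Xi=As(s+C)-B^2\omega^2e^{-\mathrm j\theta}\cos\theta.
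$$
Separating the real and imaginary parts of $\Xi$, we find
$$
\begin{aligned}
h^2|\Xi|^2/\omega^2&=4\theta^2(A+B^2\cos^2\theta)^2+(m+B^2\theta\sin2\theta)^2\\
&=m^2+2mB^2\theta\sin2\theta+4\theta^2\big[A^2+(2AB^2+B^4)\cos^2\theta\big]\le\varrho^2.
\end{aligned}
$$
The cross term in $h^2\Phi/4$ is therefore at least $-\frac\varrho2(\theta^2|\hat w|^2+|\hat\zeta|^2)$. Since $P-B^2\theta^2-\varrho\ge H_h$,
$$
\frac{h^2\Phi}{4Z}\ge\Big(1+\frac{H_h}Z\Big)\theta^2|\hat w|^2-|\hat\zeta|^2.
$$
By (10), $H_h/Z\ge c$. Integrating and using (14) proves the lemma. ∎

**Step 2: Localization.** By (2), the signals $(f_i,q_i,p_i,\dot z_{i-1},g_i)$ satisfy $\epsilon=0$ for $t\ge h$. For $i\ge M+2$, they do so on all of $\mathbb R$, because $\delta_i,z_i,z_{i-1}$ can be extended by zero to $t<0$.

For those indices, (12) and (13) show that $\int W|\hat z_i|^2$ is nonincreasing in $i$. The $z_i$ are thus bounded in $H^1$, and $\epsilon=0$ together with (11) gives
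$$
\sup_{i\ge2}\int_h^\infty(\delta_i^2+z_i^2+G_i^2)<\infty.
$$
This bound may depend on the solution. It serves only to justify the infinite sums below.

Let $\varphi_i(t)$ be Lipschitz in $t$ and vanish when $i\le2$ or $t\le2h$. Assume that $\sum_i(\|\varphi_i\|_\infty^2+\|\dot\varphi_i\|_\infty^2)<\infty$. Put $\psi_i=\varphi_i^2$ and
$$
|\nabla\varphi|_i(t)=|\varphi_{i+1}(t)-\varphi_i(t)|+\operatorname*{ess\,sup}_{[t,t+h]}|\dot\varphi_i|.
$$
For $i\ge3$, apply Lemma 2 to $\varphi_i\cdot(f_i,q_i,p_i,g_i)$, with $p^-=\varphi_{i-1}p_{i-1}$. The four residuals are
$$
\dot\varphi_iq_i,\qquad \int_{\sigma_i(t)}^t\big(\varphi_i(t)-\varphi_i(t')\big)g_i(t')\,dt',
$$
$$
\dot\varphi_if_i+(\varphi_i-\varphi_{i-1})p_{i-1},\qquad B(\varphi_i-\varphi_{i-1})p_{i-1}.
$$
On summing over $i$, the $\mathcal W$ terms telescope. Using (12) and summing and integrating by parts, we get
$$
c\sum_i\int\psi_iG_i^2\le\sum_i\int\Big[\dot\psi_i\delta_i^2+(\psi_{i+1}-\psi_i)z_i^2+K|\nabla\varphi|_i^2G_i^2\Big]. \tag{15}
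$$
Identity (12) is unchanged when one constant is subtracted from all $\delta_i$ and $z_i$. For compactly supported $\varphi$, (15) therefore remains valid after this shift.

**Step 3: A bound on average.** Fix a vehicle $i_0$ and a time $t_0$, and let $R^2=\min(i_0,t_0)/4$. When $R$ is below any fixed constant, (4) at $(i_0,t_0)$ follows from Lemma 1 or (9). We may thus assume that $R$ is large.

For a scale $r\le R$, introduce moving coordinates, in which $s$ now denotes rescaled time:
$$
x=\frac{i-i_0-(t-t_0)}r,\qquad s=\frac{t-t_0}{r^2}.
$$
Define
$$
Q_r=\{(i,t):|x|<1,\ |s|<1\},\qquad E(r)=\frac1r\sum\!\!\int_{Q_r}G_i^2.
$$

Take $r=R$ and $\psi_i^0=e^{-Ls}/\cosh x$, where $L\ge1$ is fixed below and $R\ge2L$. Use (15) with $\varphi_i=\mathbf 1_{i\ge3}\,\chi(t)\sqrt{\psi_i^0}$, where $\chi$ rises linearly from $0$ at $t=2h$ to $1$ at $t=2h+1$ and is constant elsewhere.

First consider the boundary layer, where $i=2$ or $t\le2h+1$. For $i,t\ge0$ we have $-s\le4+|x|/R$, so $\psi_i^0\le2e^{4L}e^{-|x|/2}$. In the layer, $\delta_i$, $z_i$, and $G_i$ are bounded by $K$, by Lemma 1 and (9). The layer therefore contributes at most $Ke^{4L}R$ to the right side of (15).

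Outside the layer, Taylor's formula gives, with $K$ independent of $L$,
$$
\dot\psi_i+\psi_{i+1}-\psi_i\le\frac{K-L}{R^2}\psi_i,\qquad |\psi_{i+1}-\psi_i|\le\frac KR\psi_i,\qquad |\nabla\varphi|_i^2\le\frac K{R^2}\psi_i.
$$
Write $z_i=\delta_i+\eta_i$, where $|\eta_i|\le KG_i$. With $c$ as in (15), Young's inequality bounds the integrand on the right of (15) by
$$
\psi_i\Big[\frac{K-L}{R^2}\delta_i^2+\Big(\frac c4+\frac KR\Big)G_i^2\Big].
$$
Fix $L=K+1$ and take $R$ large. The $G_i^2$ term is then absorbed on the left. Since $Q_R$ avoids the layer and $\psi_i$ is bounded below on $Q_R$,
$$
E(R)+R^{-3}\sum\!\!\int_{Q_R}\delta_i^2\le K. \tag{16}
$$

**Step 4: Decay across scales.** Interpolate $\delta$ and $z$ linearly to a real index $\xi$. On $D=(-\frac12,\frac12)^2$, define
$$
U_r(x,s)=\delta(\xi,t),\qquad J_r(x,s)=r\Big(\int_{\xi-1}^\xi z(\xi',t)\,d\xi'-\delta(\xi,t)\Big),
$$
where $\xi=i_0+rx+r^2s$ and $t=t_0+r^2s$. The first equation of (2) becomes $\partial_sU_r+\partial_xJ_r=0$.

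Let $\bar U_r$ be the mean of $U_r$ on $D$. For $r\ge8$, we claim that
$$
\|\partial_xU_r\|_{L^2(D)}^2+\|J_r\|_{L^2(D)}^2+\|U_r-\bar U_r\|_{L^2(D)}^2\le KE(r). \tag{17}
$$
The first two terms are bounded by (11). For the third, average $U_r$ in $x$ against a fixed smooth bump of integral one. Poincaré's inequality bounds the distance of $U_r$ from this average in terms of $\partial_xU_r$. The conservation law bounds the $s$-derivative of the average in terms of $J_r$. This proves (17).

**Lemma 3.** *There are $\vartheta\in(0,\frac1{12})$ and $r_0\ge8$, depending only on $a,b,h$, such that $E(\vartheta r)\le E(r)/4$ whenever $r_0\le r\le R$.*

*Proof:* Fix $\vartheta$, to be chosen below, and suppose that no $r_0$ works. Then there is a sequence of solutions, centers, and scales $r\to\infty$ that violate the inequality. Multiplying each solution by a constant and subtracting a constant, we arrange that
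$$
E(r)=1,\qquad E(\vartheta r)>\tfrac14,\qquad \bar U_r=0.
$$

By (17), $U_r$ is bounded in $L^2_sH^1_x$ and $\partial_sU_r$ is bounded in $L^2_sH^{-1}_x$. By the Aubin–Lions lemma [21], such a sequence is relatively compact in $L^2(D)$. Along a subsequence, $U_r\to U$ strongly and $\partial_xU_r\rightharpoonup U_x$ weakly, with $\|U\|_{L^2(D)}\le K$.

The piecewise constant interpolants of $\delta_i$ differ from $U_r$ by $O(1/r)$ in $L^2(D)$, so they also converge strongly to $U$. Those of $r\eta_i$ are bounded in $L^2(D)$, and we may assume that they converge weakly to some $\eta_\infty$. Put $J=\eta_\infty-\frac12U_x$.

For $\psi\in C_c^\infty(D)$, the functions $\psi_i(t)=\psi(x,s)$ satisfy
$$
\dot\psi_i+\psi_{i+1}-\psi_i=r^{-2}\big(\psi_s+\tfrac12\psi_{xx}\big)+O(r^{-3}),\qquad \psi_{i+1}-\psi_i=r^{-1}\psi_x+O(r^{-2}).
$$
By (2), $\sum_i\int[\dot\psi_i\delta_i+(\psi_{i+1}-\psi_i)z_i]=0$. Dividing by $r$ and passing to the limit gives
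$$
U_s+J_x=0\quad\text{in }D. \tag{18}
$$

Now take $\psi=\varphi^2$ with $\varphi\in C_c^\infty(D)$, and divide (15) by $r$. The Taylor remainders and the terms in $\eta_i^2$ and $|\nabla\varphi|^2G_i^2$ are $O(1/r)$. Hence
$$
\begin{aligned}
c\limsup\frac1r\sum_i\int\psi_iG_i^2&\le\iint\Big[\big(\psi_s+\tfrac12\psi_{xx}\big)U^2+2\psi_xU\eta_\infty\Big]\\
&=\iint\big[\psi_sU^2+2\psi_xUJ\big]=-2\iint\psi\,JU_x.
\end{aligned}\tag{19}
$$
The last equality comes from testing (18) with $2\psi U$. This is allowed because $U\in L^2_sH^1_x$ and $U_s\in L^2_sH^{-1}_x$.

By (11) and weak lower semicontinuity, the left side of (19) is at least $2c_1\iint\psi(U_x^2+J^2)$. Here $c_1\in(0,1)$ depends only on $a,b,h$. Since $\varphi$ is arbitrary,
$$
-JU_x\ge c_1(U_x^2+J^2)\quad\text{almost everywhere}.
$$
Thus $J=-kU_x$ for a measurable $k$ with $c_1\le k\le1/c_1$. So $U$ is a weak solution of the scalar parabolic equation $U_s=(kU_x)_x$.

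The Nash–Moser theorem [18] states that such solutions are Hölder continuous in the parabolic distance on compact subsets of $D$. The exponent $\alpha>0$ depends only on $c_1$. On a fixed compact subset, the Hölder norm is at most a constant depending on $c_1$ times $\|U\|_{L^2(D)}$.

Hence $U$ oscillates by at most $K\vartheta^\alpha$ on $\{|x|<3\vartheta,\ |s|<9\vartheta^2\}$. The standard local energy inequality for this equation then gives
$$
\iint_{|x|<2\vartheta,\ |s|<4\vartheta^2}U_x^2\le K\vartheta^{1+2\alpha}.
$$
In (19), choose $0\le\varphi\le1$ supported in this last box and equal to one on $\{|x|\le\vartheta,\ |s|\le\vartheta^2\}$. We obtain $\limsup E(\vartheta r)\le K\vartheta^{2\alpha}$, where $K$ depends on neither $\vartheta$ nor the sequence. Choosing $\vartheta$ with $K\vartheta^{2\alpha}<\frac14$ gives a contradiction. ∎

**Step 5: The peak bound.** Let $r_n=\vartheta^nR$, and stop at the last $n$ with $r_n\ge r_0$. By (16) and Lemma 3, $E(r_n)\le K4^{-n}$ and $|\bar U_R|\le K$.

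The number $\bar U_{r_{n+1}}$ is the mean of $U_{r_n}$ over a subset of $D$ of measure $\vartheta^3$. So (17) gives
$$
|\bar U_{r_{n+1}}-\bar U_{r_n}|\le K\vartheta^{-3/2}2^{-n}.
$$
All these means are therefore bounded by $K$.

The last scale is less than $r_0/\vartheta$. At that scale, (17) and the bound on $E$ show that $\delta_{i_0}$ and $G_{i_0}$ have norm at most $K$ in $L^2(t_0-1,t_0+1)$. By (11), $\delta_{i_0}$ and $z_{i_0}$ are bounded by $K$ in $H^1(t_0-1,t_0+1)$, and hence at $t_0$. This is (4). ∎

### D. Proof of Theorem 3

Condition (7) implies $\lambda<C$ and $Ah<C$, so (3) holds. To prove (4), assume $N_0\le1$. For $t\ge0$, define
$$
X_0(t)=\int_0^tz_0,\qquad X_i=X_{i-1}-\delta_i,\qquad Y_i=X_i+z_i/\lambda.
$$
Put $\Lambda=\lambda(C-\lambda)$ and $\sigma=\sigma_i(t)$. For $i\ge1$ and $t\ge h$, (2) becomes
$$
\dot X_i=\lambda(Y_i-X_i),\qquad \dot Y_i=(C-\lambda)(\Pi_i-Y_i), \tag{20}
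$$
where
$$
\begin{aligned}
\Pi_i(t)={}&\Big(e^{-\lambda(t-\sigma)}-\frac A\Lambda\Big)X_i(\sigma)+\int_\sigma^t\lambda e^{-\lambda(t-t')}Y_i(t')\,dt'\\
&+\frac{A-B\lambda}\Lambda X_{i-1}(\sigma)+\frac{B\lambda}\Lambda Y_{i-1}(\sigma).
\end{aligned}
$$
Here we expressed $X_i(t)$ by solving the first equation of (20) on $[\sigma,t]$. The weights in $\Pi_i$ sum to one, and they are nonnegative by (7).

*A random walk.* Let a clock $T\ge h$ run backward at unit speed. A walker has a state $(i,Z,t)$, with $Z\in\{X,Y\}$ and $t\in[T-h,T]$, and its value is $v=Z_i(t)$. It moves as follows.

- While $t<T$, the state is frozen. Once $t=T$, the coordinate $t$ follows the clock.
- An unfrozen state of type $X$ changes to type $Y$ at rate $\lambda$.
- An unfrozen state of type $Y$ jumps at rate $C-\lambda$ to a state drawn from the weights in $\Pi_i(t)$.

The walk ends when $i=0$ or $T=h$. By (20), $v$ is a bounded martingale. This also holds for the particular solution $X_i=t-i$, $Y_i=t-i+1/\lambda$. Hence $T-i$ differs from a martingale by at most $K$.

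Optional stopping gives $\mathbb E(T-T_{\rm end})\le i+K$. By (9) and $|z_0|\le1$, the final value differs from $X_0(T)$ by at most $K(1+i)+T-T_{\rm end}$. Therefore every state satisfies
$$
|v-X_0(T)|\le K(1+i). \tag{21}
$$

*Two walkers.* Run two independent walkers on one clock, with values $v,v'$ and index difference $\Delta$. Call the pair *terminal* if $T=h$ or one of the indices is zero. By (9) or (21), respectively, a terminal pair satisfies $|v-v'|\le K(1+|\Delta|)$.

Fix $T_0\ge h$. Let $\Omega<\infty$ be the supremum of $|v-v'|$ over pairs with $\Delta=0$, index at most $M$, and clock at most $T_0$.

Start from any pair with indices at most $M$ and clock at most $T_0$. Stop when $\Delta=0$ or the pair is terminal. Simultaneous jumps have probability zero, so $\Delta$ moves by unit steps and keeps its sign until then. It differs from a martingale by at most $K$, so $\mathbb E|\Delta_{\rm stop}|\le|\Delta|+K$. Consequently,
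$$
|v-v'|\le\Omega+K(1+|\Delta|). \tag{22}
$$

Now start from a pair with $\Delta=0$ and common index $i$. Run it for $h+1$ clock units, or until it is terminal. At the end, $\mathbb E|\Delta|\le2C(h+1)$.

If $i=0$ or $T\le2h+1$, the pair ends terminal, so $|v-v'|\le K$. Otherwise, each walker ends in the state $(i,Y,T-h-1)$, without having left index $i$, with probability at least
$$
c_0=(1-e^{-\lambda})e^{-C(h+1)}.
$$
Indeed, it suffices that the walker changes to type $Y$, if necessary, during its first unfrozen time unit and makes no other jump.

When both walkers do so, their values agree. Using (22) in all other cases gives $\Omega\le(1-c_0^2)\Omega+K$. Thus $\Omega\le K$, independently of $M$ and $T_0$.

For $t\ge h$, we conclude that $|z_i|=\lambda|Y_i-X_i|\le K$, and (22) gives $|\delta_i|=|X_{i-1}-X_i|\le K$. For $t\le h$, use (9). ∎

### E. Proof of Theorem 1

Proposition 1 gives the upper bound and settles the case $a+2b\le2$. Otherwise, put $x=b-1$ and $S=a+2x>0$. Then $\tau_2=S/(2C)$, and (5) reads $2xC\le ab$.

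**Case 1: $2xC\le ab$.** Since $\varrho\le m+2\ell\theta^2/m$,
$$
H_h(\theta)\ge2AC(\tau_2-h)+\big(4/h^2-B^2-2\ell/m\big)\theta^2.
$$
Theorem 2 therefore applies with $h'=\tau_2$ if
$$
3b^2\Big(\frac SC\Big)^2+4\,\frac Sa\Big(1+\frac{bx}C\Big)^2\le16. \tag{23}
$$
If $x\le0$, then $S\le a\le C$ and $0<1+bx/C\le1$. The left side of (23) is then at most $7$.

If $x>0$, the hypothesis gives $a(1-x)\ge2xb$. It follows that
$$
x<1,\qquad S\le C,\qquad \frac Sa\le\frac2b,\qquad \frac{bx}C\le\frac{x(1-x)}b\le\frac14.
$$
The left side of (23) is thus at most $3b^2+8/b+18x(1-x)/b^2$. Moreover,
$$
16-3b^2-\frac8b=\frac{(1-x)(5+12x+3x^2)}b.
$$
Since $x/b\le\min(x,\frac12)$, we have $18x/b\le12x+3$. This proves (23), and hence $\tau^\star=\tau_2$.

**Case 2: $2xC>ab$ and $a\le2b$.** Here $x>0$, and (8) gives $\tau^\star\ge2bx/(2b^2+ax)$. Using $a\le2b$ and $x\le b$,
$$
S(2b^2+ax)=2ab^2+a^2x+4b^2x+2ax^2\le2ab^2+4bxC\le8bxC.
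$$
Hence $\tau^\star\ge S/(4C)=\tau_2/2$.

**Case 3: $2xC>ab$ and $a>2b$.** Now $2x>2b/3$, so $b>3/2$ and $a>3$. Theorem 3 with $\lambda=2$ gives
$$
\tau^\star\ge\frac12\ln\Big(2+\frac{2(b-2)}a\Big).
$$
If $b\ge2$, this is at least $\frac12\ln2>\frac13$, while $\tau_2<\frac12(1+b/C)<\frac23$. If $b<2$, it is at least $\frac12\ln\frac53>\frac14$, while $\tau_2<\frac12$. In both cases $\tau^\star\ge\tau_2/2$. ∎
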